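\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\fD}{f_{\mathrm{DPO}}}
\newcommand{\fS}{f_{\mathrm{SFT}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Understanding Forgetting without Conflict:\\ A Sharp $\log\log T$ Threshold for Sequential SFT and DPO\\ of Softmax Policies on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

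\begin{abstract}
Running supervised fine-tuning (SFT) and direct preference optimization (DPO) in two separate stages causes forgetting. The known remedy of alternating at every step turns a run of $T$ steps into order $T$ stages. We determine how many stages are needed when the two datasets do not conflict. We study SGD with bounded step sizes on log-linear softmax policies, with data that are jointly separable with normalized margin $\gamma$. Here no interleaving of the two objectives has worst-case loss below order $1/T$. For fixed $\gamma<1/\sqrt2$, we prove that the number of stages needed to attain this rate, up to polylogarithmic factors and with probability tending to one, has a sharp threshold at
\[
\frac{\log\log T}{\log\big(1/(1-2\gamma^2)\big)} .
\]
Plain constant-step SGD attains the threshold when the stage lengths shrink geometrically. With a constant step size and stages of equal length, $\Omega(\log T/\log\log T)$ stages are needed in the worst case for $\gamma\le1/4$. We also give a non-asymptotic guarantee for any number of tasks, which covers repeated model averaging. None of the bounds depends on the dimension or on the size of the datasets.
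\end{abstract}

\section{Introduction}\label{sec:intro}

A pre-trained large language model (LLM) is usually adapted in two ways. Supervised fine-tuning (SFT) teaches it to imitate target responses, and preference learning, for example by direct preference optimization (DPO) \citep{rafailov}, teaches it to rank responses. It is convenient to run these as separate stages, each with its own data and code, and to pass only a checkpoint between them. The price is that a later stage can undo an earlier one.

\citet{fernando} studied this effect for softmax policies. They constructed datasets on which DPO followed by SFT keeps a constant optimality gap, however long it runs. They also showed that ALRIGHT, which draws the objective at random at every step, closes the gap. This leaves two questions open.

The first is how much alternation is needed. Two stages are too few, while ALRIGHT uses order $T$ stages in $T$ steps and gives up the modular pipeline. The second is what happens without conflict. Their lower bound uses two objectives that no model can fit together, yet their experiments find sequential training inferior even when the conflict is minimal. Absence of conflict is also the expected situation for an over-parameterized model. For separable classification with gradient-trained stages, the guarantees we know of need a number of stages polynomial in $1/\varepsilon$ to reach loss $\varepsilon$ \citep{jung,crawshawA,crawshawB}.

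\paragraph{Our contributions.} We answer the first question in the setting of the second. We keep the softmax model and the SGD updates of \citet{fernando}, with bounded step sizes, and assume that the data are jointly separable with margin $\gamma$. Write $\kappa=1-2\gamma^2$.

\smallskip\noindent\textbf{C1) A sharp threshold for the number of stages.} Fix $\gamma<1/\sqrt2$. On a two-dimensional instance, every $K$-stage schedule has loss at least $(1+2T)^{-1+\kappa^K}$ (Theorem~\ref{thm:lower}). So forgetting persists without conflict, and it shows in the exponent of the rate. We prove that the base $\kappa$ is optimal over all datasets in all dimensions (Theorem~\ref{thm:sharp}). The rate $\mathrm{polylog}(T)/T$ therefore becomes attainable at $\log\log T/\log(1/\kappa)$ stages, and the leading constant is exact (Corollary~\ref{cor:threshold}).

\smallskip\noindent\textbf{C2) Equal stages are nearly exponentially worse.} Suppose the step size is constant, the $K\ge\gamma^{-2}$ stages have equal length, and $\gamma\le1/4$. The best end-of-round checkpoint then loses $\Theta(1/(\gamma^2K))$ in the exponent in the worst case, for $K=o(\log T/\log\log T)$. Hence such schedules need $\Omega(\log T/\log\log T)$ stages (Theorem~\ref{thm:equal}). One rare example is enough to cause this.

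\smallskip\noindent\textbf{C3) A schedule with explicit guarantees.} For any number of jointly separable tasks, let each round spend about a $\gamma^2/9$ fraction of the remaining budget. For large $T$, after $O(\gamma^{-2}\log(\log T/(\gamma\delta)))$ rounds, the last iterate has average loss $O(\log^3T/(\gamma^6\delta^3T))$ with probability $1-\delta$ (Theorem~\ref{thm:rounds}). Here the step size and the initial loss are treated as constants. No replay, regularization or step-size decay is used. A version of the theorem holds when the tasks are trained separately and averaged after each round.

\paragraph{Technical challenges.} The losses have no minimizer, and a long stage is not a projection onto a fixed set. It keeps moving, and a rare example with negligible effect on its own objective can move it far enough to damage the other one. Theorem~\ref{thm:equal} shows that the geometric convergence suggested by the projection picture is false for equal stages. We instead bound all future movement by the movement in the current round, which becomes possible once the stages shrink. This argument loses a constant factor in the rate. To recover the exact constant, we associate a vector with each stage that contracts noticeably more slowly than $\kappa$. These vectors are negatively correlated on average, so there are only boundedly many of them in any dimension.

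\section{Preliminaries}\label{sec:prelim}

\emph{Model.} The policy is $\pi_\theta(y\mid x)\propto\exp(\theta^\top\phi_{y,x})$ over a finite set of responses, with unconstrained $\theta\in\R^d$. The reference policy has a fixed parameter $\theta_{\rm ref}$. Logarithms are natural.

\emph{DPO.} A preference example $(x,y_w,y_\ell)$ has loss
\[
\log\big(1+\exp(-\beta(\theta-\theta_{\rm ref})^\top(\phi_{y_w,x}-\phi_{y_\ell,x}))\big).
\]

\emph{SFT.} An example $(x,y)$ has loss
\[
-\log\pi_\theta(y\mid x)=\log\Big(1+\sum_{y'\ne y}\exp(-\theta^\top(\phi_{y,x}-\phi_{y',x}))\Big).
\]

In both cases the loss of an example $\xi$ has the form
\begin{equation}\label{eq:loss}
\ell(\theta;\xi)=\log\Big(1+\sum_j c_j\,e^{-\ip{a_j}{\theta}}\Big),\qquad c_j>0,
\end{equation}
where the weights $c_j$ and the \emph{difference vectors} $a_j$ depend on $\xi$. Task $i$ is a distribution $\mathcal D_i$ over such examples, with objective $f_i(\theta)=\E_{\xi\sim\mathcal D_i}\ell(\theta;\xi)$. The distribution may be uniform on a training set, or it may be a population from which fresh examples are drawn. Step $t$ selects a task $i_t$, draws $\xi_t\sim\mathcal D_{i_t}$ afresh, and sets
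\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\alpha_t\nabla\ell(\theta_t;\xi_t).
\end{equation}

\begin{assumption}[Normalization]\label{ass:norm}
All difference vectors have norm at most $1$, all step sizes lie in $[0,1]$, and $\ell(\theta_0;\xi)\le\ell_0$ for every example.
\end{assumption}

If $\nrm{\phi_{y,x}}\le\Phi$, the norm condition is obtained by rescaling $\theta$ by $G=2\Phi\max\{1,\beta\}$. In the original units the step sizes are then at most $1/G^2$.

\begin{assumption}[No conflict]\label{ass:margin}
There are a unit vector $v$ and $\gamma>0$ such that $\ip{a}{v}\ge\gamma$ for every difference vector $a$ of every task.
\end{assumption}

For finite datasets, this holds for some $\gamma>0$ exactly when all objectives can be made arbitrarily small together. It holds, for instance, if the difference vectors are linearly independent.

\emph{Performance metric.} We bound $F=\sum_if_i$, which is $\fD+\fS$ for two tasks. Under Assumption~\ref{ass:margin} we have $\inf F=0$. The optimality gap of $\lambda\fD+(1-\lambda)\fS$ used by \citet{fernando} therefore lies between $\min\{\lambda,1-\lambda\}F$ and $F$. For a budget of $T$ steps we write
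\[
\kappa=1-2\gamma^2,\qquad \rho=1+\ell_0+\log T .
\]

\section{Sequential DPO and SFT with Several Stages}\label{sec:seq}

A \emph{stage} is a maximal block of consecutive steps on one task. The usual pipeline has two stages. ALRIGHT, and its loss-adaptive variant MAXRIGHT \citep{fernando}, are runs of \eqref{eq:sgd} with up to $T$ stages.

\subsection{Why compatible objectives still interfere}

\emph{A toy illustration.} Take one DPO example and one SFT example, with unit difference vectors $a_1,a_2$ such that $\ip{a_1}{a_2}=-\kappa$. They are separable with margin $\gamma$. A long DPO stage raises $\ip{a_1}{\theta}$ to about $\log T$, and in doing so it lowers $\ip{a_2}{\theta}$. The next SFT stage repairs this deficit and creates a deficit $\kappa$ times as large for DPO. After $K$ stages the deficit is of order $\kappa^K\log T$. Since the loss is exponential in the deficit, it is about $T^{-1+\Theta(\kappa^K)}$.

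\subsection{Lower bounds}

The first theorem shows that tuning cannot avoid this effect.

\begin{theorem}[Lower bound for every schedule]\label{thm:lower}
Let $0<\gamma<1/\sqrt2$. There are one DPO example and one SFT example in $\R^2$, satisfying Assumptions~\ref{ass:norm} and~\ref{ass:margin} with $\theta_0=\theta_{\rm ref}=0$, for which the following holds. Every iterate of every run with at most $T$ steps and at most $K$ stages satisfies
\[
F(\theta_t)\ge(1+2T)^{-1+\kappa^K}.
\]
The stage lengths and the step sizes in $[0,1]$ are arbitrary and may be chosen adaptively.
\end{theorem}

In particular, no interleaving has worst-case loss below $1/(1+2T)$. This includes ALRIGHT and MAXRIGHT. We therefore say that a schedule \emph{matches joint training} if its loss is $\mathrm{polylog}(T)/T$.

The obvious candidate is to split the budget evenly. It needs far more stages than the toy example suggests. Below, a \emph{round} is a DPO stage followed by an SFT stage.

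\begin{theorem}[Stages of equal length]\label{thm:equal}
Let $K$ be even. Run $K/2$ rounds with $\tau=T/K$ steps per stage and a constant step size $\alpha\in(0,1]$. Put $Q=\max\{1,\gamma^2K\}$.
\begin{enumerate}
\item[(a)] Suppose $\gamma\le1/4$ and $\alpha\tau\ge2\sqrt{1+2T}$. There are finite datasets in $\R^3$, depending on $\gamma,\alpha,K,T$ and satisfying Assumptions~\ref{ass:norm} and~\ref{ass:margin} with $\theta_0=\theta_{\rm ref}=0$, such that with probability at least $1-K(1+2T)^{-1/(800Q)}$, every round ends with
\[
F\ge\tfrac12(1+2T)^{-1+1/(600Q)} .
\]
\item[(b)] Under Assumptions~\ref{ass:norm} and~\ref{ass:margin}, with probability at least $1-\delta$, some round ends with
\[
F\le\frac{2K\rho^2}{\alpha\gamma^2\delta T}\exp\Big(\frac{6\rho}{\gamma^2K}\Big).
\]
\end{enumerate}
\end{theorem}

Fix $\gamma\le 1/4$ and $\alpha$, and let $K=o(\log T/\log\log T)$. Then the probability in (a) tends to one, and the loss exceeds $1/T$ by more than any power of $\log T$.

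The construction makes the SFT example of the toy illustration rare. It then contributes almost nothing to $\fS$, but it is never learned. Each time it is drawn, it lowers the DPO margin by a constant. A long final stage draws it many times, which suggests that the final stages should be short.

\section{Post-training with Shrinking Stages}\label{sec:shrink}

\subsection{A schedule for any number of tasks}

Algorithm~\ref{alg:shrink} spends a fixed fraction of the remaining budget in each round. With the \textsc{Sequential} strategy, a round can be run as $M$ stages. With the \textsc{Merge} strategy, the tasks are trained independently and only their checkpoints are combined.

\begin{algorithm}[ht]
\caption{Post-training with shrinking rounds}\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Input: $M$ tasks, $\theta^{(0)}=\theta_0$, budget $T$, step size $\alpha$, parameters $n$ and $R$, a strategy
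\STATE $T_0=\lfloor T/M\rfloor$
\FOR{$k=1,\dots,R$}
\STATE $\tau_k=\lceil T_{k-1}/(n+1)\rceil$ and $T_k=T_{k-1}-\tau_k$
\STATE \textsc{Sequential}: from $\theta^{(k-1)}$, take $\tau_k$ steps on each task, in any order, to obtain $\theta^{(k)}$
\STATE \textsc{Merge}: for each task take $\tau_k$ steps from $\theta^{(k-1)}$, and average the $M$ results to obtain $\theta^{(k)}$
\ENDFOR
\STATE Output $\theta^{(R)}$
\end{algorithmic}
\end{algorithm}

The order in line~5 may change between rounds and may depend on the past.

\begin{theorem}[Upper bound for shrinking rounds]\label{thm:rounds}
Let $M$ tasks satisfy Assumptions~\ref{ass:norm} and~\ref{ass:margin}, and let $\alpha\in(0,1]$ and $\delta\in(0,1)$. Put $b=1$ for \textsc{Sequential} and $b=M+1$ for \textsc{Merge}, and set
\[
n=\frac{9b}{\gamma^2},\qquad X=\frac{12\,b\rho}{\gamma^2\delta},\qquad R=1+\lceil3n\log X\rceil .
\]
If $T\ge3MnX^3$, then Algorithm~\ref{alg:shrink} takes at most $T$ steps and, with probability at least $1-\delta$,
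\[
\frac1M\sum_{i=1}^Mf_i(\theta^{(R)})\le\frac{2X^3}{\alpha T}.
\]
\end{theorem}

\begin{remark}
For \textsc{Sequential}, the number of rounds does not depend on $M$. The schedule needs only a lower bound on the margin. With the other parameters fixed, loss $\varepsilon$ costs $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ steps and $O(\log\log(1/\varepsilon))$ rounds.
\end{remark}

\subsection{The sharp threshold for DPO and SFT}

For two tasks, a faster decay of the stage lengths matches the base $\kappa$ in Theorem~\ref{thm:lower}.

\begin{theorem}[Upper bound with the optimal base]\label{thm:sharp}
Let $0<\gamma<1/\sqrt2$ and $q\in(\kappa,1)$. There are an integer $B\ge3$ and a constant $C$, depending only on $\gamma$ and $q$, with the following property. Let two tasks satisfy Assumptions~\ref{ass:norm} and~\ref{ass:margin}, and let $K\ge2$ and $T\ge B^K$. Run $K$ alternating stages with a constant step size $\alpha\in(0,1]$, where stage $k$ has $\lfloor T/B^{k-1}\rfloor-\lfloor T/B^k\rfloor$ steps. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the last iterate $\hat\theta$ satisfies
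\[
F(\hat\theta)\le\frac{4\rho^2B^K}{\alpha\gamma^2\delta T}\exp\Big(\frac{C\rho\,q^K}{\delta}\Big).
\]
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $0<\gamma<1/\sqrt2$, $\alpha\in(0,1]$, $\ell_0\ge\log2$ and $\epsilon\in(0,1)$, and let
\[
K^\star(T)=\frac{\log\log T}{\log(1/\kappa)} .
\]
There is $C'=C'(\gamma,\epsilon)$ such that the following hold for all sufficiently large $T$.
\begin{enumerate}
\item[(a)] There is a schedule with $\lceil(1+\epsilon)K^\star\rceil$ stages and step size $\alpha$ such that, for every pair of tasks satisfying Assumptions~\ref{ass:norm} and~\ref{ass:margin}, $F(\hat\theta)\le(\log T)^{C'}/T$ with probability at least $1-(\log T)^{-\epsilon/2}$.
\item[(b)] On the instance of Theorem~\ref{thm:lower}, every run with at most $T$ steps and at most $(1-\epsilon)K^\star$ stages has $F\ge\exp((\log T)^\epsilon)/(1+2T)$.
\end{enumerate}
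\end{corollary}

So, to leading order, two examples in the plane need as many stages as any dataset with the same margin. By Theorem~\ref{thm:equal}, this conclusion depends on choosing the stage lengths well.

\section{Related Work}\label{sec:related}

\textbf{Trade-off between SFT and DPO.} The model and the comparison of sequential with joint training are those of \citet{fernando}. Their guarantee for ALRIGHT allows conflicting data and has rate $O(\log T/\sqrt T)$. Our results need separability and concern the faster rate $1/T$.

\textbf{Continual classification.} The closest work is \citet{evron23}. They minimize each task exactly with a proximal penalty, and show that as the penalty vanishes the method becomes a sequence of projections onto margin constraints. They deduce geometric convergence at a rate governed by the joint margin. That result is the prototype of our toy illustration, and the use of the margin to bound the distance to a jointly good model also appears there. It does not cover unregularized SGD with a finite budget, for which Theorem~\ref{thm:equal} shows a different behavior. \citet{homog} extend the projection view to homogeneous networks. \citet{jung} analyze unregularized sequential gradient descent. Their step size is inversely proportional to the stage length, and their loss bound after $J$ cycles is $O(\log^2J/J)$.

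\textbf{Continual regression.} For realizable least squares with no condition-number assumption, forgetting decays only polynomially in the number of stages \citep{evron22}. For random task orders, last-iterate analyses of SGD have brought the rate close to $1/K$ \citep{attia,koren}. \citet{levinstein} obtain exactly $O(1/K)$ by decreasing the training budget per task. The idea of shortening later stages is thus not new. It was also used for local SGD by \citet{wang}, and \citet{jain} use geometrically shrinking phases, with shrinking step sizes, to control a last iterate.

\textbf{Model averaging.} \textsc{Merge} is local SGD with a decreasing averaging period. For separable logistic regression on general datasets, the guarantees of \citet{crawshawA,crawshawB} for local gradient descent need a number of rounds polynomial in $1/\varepsilon$.

\textbf{Techniques.} We use the perceptron argument of \citet{novikoff}, a comparator at distance $\log T/\gamma$ as in \citet{ji}, and their combination for the logistic loss as in \citet{wu}. Using past iterates as comparators follows \citet{shamir}. Counting negatively correlated vectors is a classical argument \citep{rankin}. A $\log\log T$ bound on the number of batches is known for stochastic bandits \citep{perchet}, where the batches grow and the cause is statistical.

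\section{Discussion}\label{sec:discussion}

For softmax policies on separable data, a modular pipeline needs very little alternation to match joint training, provided that its stages shrink.

The results have several limits. They concern fixed features and exact separability, and we have not tested the schedule on LLMs. The lower bounds concern the update \eqref{eq:sgd} with bounded step sizes, and do not apply to methods that rescale the logits or take very large steps. The upper bounds hold in probability, and their dependence on $\delta$ comes from Markov's inequality. Finally, the exponent $C'$ in Corollary~\ref{cor:threshold} depends on $\gamma$ and $\epsilon$, whereas Theorem~\ref{thm:rounds} has exponent $3$ but uses a constant factor more stages. We do not know whether one schedule can have both the optimal number of stages and an absolute exponent.

\appendix
\section{Proofs of the Theoretical Results}

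Appendix~\ref{app:basic} collects properties of one SGD step. Appendices~\ref{app:lower} and~\ref{app:equal} prove the results of Section~\ref{sec:seq}. The remaining subsections prove those of Section~\ref{sec:shrink}.

\subsection{Basic claims}\label{app:basic}

Put $w(\theta;\xi)=1-e^{-\ell(\theta;\xi)}$. For an SFT example this is the probability of not producing the target. Let
\[
\mathcal C=\{u:\ip uv\ge\gamma\nrm u\}.
\]
This convex cone contains every difference vector. We say that $z$ \emph{dominates} $\theta$ if $\ip{u}{z-\theta}\ge0$ for all $u\in\mathcal C$.

\begin{proposition}[One step]\label{prop:step}
Fix an example and omit it from the notation. Let $\theta^+=\theta-\alpha\nabla\ell(\theta)$ with $\alpha\in[0,1]$. For all $\theta$ and $z$:
\begin{enumerate}
\item[(a)] $\nrm{\theta^+-\theta}\le\alpha w(\theta)$ and $\ip{v}{\theta^+-\theta}\ge\gamma\alpha w(\theta)$. In particular $\theta^+-\theta\in\mathcal C$.
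\item[(b)] $\nrm{\theta^+-z}^2\le\nrm{\theta-z}^2+2\alpha\ell(z)-\frac32\alpha\ell(\theta)$.
\item[(c)] $\nrm{\theta^+-z}\le\nrm{\theta-z}+\alpha w(z)$.
\item[(d)] $\ell(z)\le e^{\nrm{z-\theta}}\ell(\theta)$.
\item[(e)] If $z$ dominates $\theta$, then $\ell(z)\le\ell(\theta)$ and $w(z)\le w(\theta)$. If $\nrm{\theta'-\theta}\le r$, then $\theta'+(r/\gamma)v$ dominates $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p_j=c_je^{-\ip{a_j}{\theta}-\ell(\theta)}$. Then $\sum_jp_j=w(\theta)$ and $-\nabla\ell(\theta)=\sum_jp_ja_j$, which gives (a). The Hessian is the covariance of a random vector that equals $a_j$ with probability $p_j$ and $0$ otherwise. Hence $0\preceq\nabla^2\ell\preceq I$.

By convexity and (a),
\[
\nrm{\theta^+-z}^2\le\nrm{\theta-z}^2+2\alpha(\ell(z)-\ell(\theta))+\alpha^2w(\theta)^2 .
\]
As a function of $\ell$, the quantity $w^2$ vanishes at $0$ and has derivative $2w(1-w)\le1/2$. So $w^2\le\ell/2$, and (b) follows.

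The Hessian bound makes $\theta\mapsto\theta^+$ nonexpansive. Thus $\nrm{\theta^+-z}\le\nrm{\theta^+-z^+}+\nrm{z^+-z}\le\nrm{\theta-z}+\alpha w(z)$, which is (c).

Part (d) follows from $\log(1+Ay)\le A\log(1+y)$ for $A\ge1$ and $y\ge0$. The first claim in (e) is immediate from \eqref{eq:loss}. For the second, every $u\in\mathcal C$ satisfies $\ip{u}{\theta'-\theta+(r/\gamma)v}\ge-r\nrm u+r\nrm u=0$.
\end{proof}

The point $z_0=\theta_0+(\rho/\gamma)v$ satisfies, for every example,
\begin{equation}\label{eq:z0}
\ell(z_0;\xi)\le\sum_jc_je^{-\ip{a_j}{z_0}}\le e^{-\rho}e^{\ell_0}\le1/T .
\end{equation}

\begin{proposition}[Total movement and total loss]\label{prop:budget}
Every run of \eqref{eq:sgd} with at most $T$ steps and a constant step size $\alpha\in(0,1]$ satisfies
\[
\nrm{\theta_t-\theta_0}\le\frac{3\rho}{\gamma},\qquad
\alpha\sum_tw(\theta_t;\xi_t)\le\frac{3\rho}{\gamma^2},\qquad
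\E\Big[\alpha\sum_tf_{i_t}(\theta_t)\Big]\le\frac{2\rho^2}{\gamma^2}.
\]
The first two bounds hold on every sample path.
\end{proposition}

\begin{proof}
Summing Proposition~\ref{prop:step}(b) and using \eqref{eq:z0} gives
\[
\nrm{\theta_t-z_0}^2+\frac32\alpha\sum_{s<t}\ell(\theta_s;\xi_s)\le\frac{\rho^2}{\gamma^2}+2\le\frac{3\rho^2}{\gamma^2}.
\]
The triangle inequality gives the first bound, and taking expectations gives the third. The second follows from the first and Proposition~\ref{prop:step}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $a_1=(\sqrt{1-\gamma^2},\gamma)$, $a_2=(-\sqrt{1-\gamma^2},\gamma)$ and $v=(0,1)$. Then $\ip{a_1}{a_2}=-\kappa<0$. Use two prompts with two responses each. The responses to the DPO prompt have features $\pm a_1/2$, with $\beta=1$. The responses to the SFT prompt have features $\pm a_2/2$. The plus sign marks the chosen or target response. With $m_i=\ip{a_i}{\theta}$, we have $f_i=\log(1+e^{-m_i})$.

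A step on task $i$ raises $m_i$ by $x=\alpha_t/(1+e^{m_i})\le\min\{1,e^{-m_i}\}$ and lowers the other margin by $\kappa x$. Since $e^x-1\le2x$ on $[0,1]$, the step raises $e^{m_i}$ by at most $2$. Hence, at all times,
\begin{equation}\label{eq:cap}
m_1,m_2\le\rho_*:=\log(1+2T).
\end{equation}

Let $u=\rho_*-(m_1+m_2)/2$, which starts at $\rho_*$. Consider a stage on task $i$, or an initial part of one, and let $u$ and $m_i$ denote the values at its start. By \eqref{eq:cap}, applied to both margins, the total increase of $m_i$ is at most $\rho_*-m_i\le2u$. Each unit of this increase lowers $u$ by $(1-\kappa)/2=\gamma^2$. So the value of $u$ at the end is at least $(1-2\gamma^2)u=\kappa u$.

Within $K$ stages we therefore have $(m_1+m_2)/2\le(1-\kappa^K)\rho_*$. By convexity, and since $2\log(1+y)\ge y$ on $[0,1]$,
\[
F\ge2\log\big(1+e^{-(1-\kappa^K)\rho_*}\big)\ge(1+2T)^{-1+\kappa^K}.
\]
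This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:equal}}\label{app:equal}

\emph{Part (a).} Let
\[
a_1=(\sqrt{1-2\gamma^2},\sqrt2\gamma,0),\qquad a_2=(-\sqrt{1-2\gamma^2},\sqrt2\gamma,0),\qquad a_3=(0,0,1).
\]
Assumption~\ref{ass:margin} holds with $v=(0,1,1)/\sqrt2$. We have $\ip{a_1}{a_2}=-\kappa'$, where $\kappa'=1-4\gamma^2\ge3/4$ and $1-\kappa'^2\le8\gamma^2$. With $\rho_*=\log(1+2T)$, put
\[
D_0=\frac{\rho_*}{50Q},\qquad N=\Big\lceil\frac{\alpha\tau}{D_0}\Big\rceil,\qquad D=\frac{\alpha\tau}{N}.
\]
The hypothesis gives $\alpha\tau\ge D_0$, so $D_0/2\le D\le D_0$.

Realize these vectors by two-response prompts as in Appendix~\ref{app:lower}. The DPO dataset is the single example $a_1$. The SFT dataset has one example $a_2$ and $N-1$ examples $a_3$. Steps on $a_3$ do not change $m_1=\ip{a_1}{\theta}$ or $m_2=\ip{a_2}{\theta}$, and \eqref{eq:cap} holds by the same argument as before.

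The number of draws of $a_2$ in an SFT stage is binomial with mean $\mu=D/\alpha\ge\rho_*/(100Q)$. By Chernoff's bounds it lies in $[\mu/2,2\mu]$ except with probability $2e^{-\mu/8}$. A union bound over the $K/2$ SFT stages gives the probability in the theorem. We work on this event. Each SFT stage then adds at most $2D$ to the coefficient $x_2$ of $a_2$ in $\theta$, so $x_2\le KD$ throughout.

We claim that every DPO stage starts with $m_1\ge0$. This holds for the first. If it holds for some DPO stage, each step of that stage raises $e^{m_1}$ by at least $\alpha e^{m_1}/(1+e^{m_1})\ge\alpha/2$. The stage ends with $m_1\ge\log(\alpha\tau/2)\ge\rho_*/2$. Throughout the next SFT stage, $m_1\ge\rho_*/2-2D\ge0.46\rho_*$. This proves the claim.

Consequently, throughout every SFT stage,
\[
m_2=(1-\kappa'^2)x_2-\kappa'm_1\le8\gamma^2KD-0.345\rho_*\le(0.16-0.345)\rho_*<0 .
\]
Each draw of $a_2$ therefore adds at least $\alpha/2$ to $x_2$, and each SFT stage adds at least $D/4$. By \eqref{eq:cap}, the round ends with
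\[
m_1\le\rho_*-\frac{3D}{16}\le\Big(1-\frac1{600Q}\Big)\rho_* .
\]
The bound follows from $\log(1+y)\ge y/2$ on $[0,1]$.

\emph{Part (b).} By Proposition~\ref{prop:budget}, in one of the $K/2$ rounds the sum $\alpha\sum_tw(\theta_t;\xi_t)$ is at most $r=6\rho/(\gamma^2K)$. Every iterate of that round is within distance $r$ of its endpoint $\theta'$. Proposition~\ref{prop:step}(d) gives
\[
\alpha\tau F(\theta')\le e^r\alpha\sum_{t<T}f_{i_t}(\theta_t).
\]
Now apply Markov's inequality and the third bound of Proposition~\ref{prop:budget}. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

The algorithm takes at most $MT_0\le T$ steps. The schedule satisfies $\sum_{j>k}\tau_j\le T_k\le n\tau_k$ and
\[
T_k+n+1\ge\frac{n}{n+1}\,(T_{k-1}+n+1).
\]
We also have $n\ge9$ and $(R-1)/n\le3\log X+1/9$. Therefore
\[
\tau_R+1\ge\frac{T_{R-1}+n+1}{n+1}\ge\frac{Te^{-(R-1)/n}}{M(n+1)}\ge\frac{0.8\,T}{MnX^3}.
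\]
The last quantity exceeds $2$ by hypothesis, so
\begin{equation}\label{eq:last}
\tau_R\ge\frac{0.4\,T}{MnX^3}.
\end{equation}

Let $\omega=1$ for \textsc{Sequential} and $\omega=1/M$ for \textsc{Merge}. Note that $1/\omega\le b$. Let $I_k$ be the set of all $M\tau_k$ steps in round $k$, and let $\theta_t$ be the point from which step $t$ is taken. Define
\[
V_k=\omega\alpha\sum_{t\in I_k}w(\theta_t;\xi_t),\qquad L_k=\omega\alpha\sum_{t\in I_k}f_{i_t}(\theta_t),
\]
\[
U_k=\sum_{j>k}V_j,\qquad\Lambda_k=\sum_{j>k}L_j,\qquad\Psi_k=\frac{\gamma U_k}{6}+\sqrt{\Lambda_k}.
\]
Thus $\Psi_k$ measures the movement and the loss that remain after round $k$. For both strategies and every $z$,
\begin{align}
\ip{v}{\theta^{(k)}-\theta^{(k-1)}}&\ge\gamma V_k,\label{eq:r1}\\
\nrm{\theta_t-\theta^{(k)}}&\le bV_k\qquad(t\in I_k),\label{eq:r2}\\
\nrm{\theta^{(k)}-z}^2&\le\nrm{\theta^{(k-1)}-z}^2+\omega\alpha\sum_{t\in I_k}\Big(2\ell(z;\xi_t)-\frac32\ell(\theta_t;\xi_t)\Big).\label{eq:r3}
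\end{align}
For \textsc{Sequential} these follow by summing Proposition~\ref{prop:step}(a,b). For \textsc{Merge}, \eqref{eq:r1} and \eqref{eq:r3} follow by averaging over the $M$ runs and using convexity of the squared norm. Inequality \eqref{eq:r2} follows from $\nrm{\theta_t-\theta^{(k-1)}}\le MV_k$ and $\nrm{\theta^{(k)}-\theta^{(k-1)}}\le V_k$.

\emph{Step 1: a comparator bounds the future.} Let $\E_k$ denote expectation given the first $k$ rounds. Let $g\ge0$ be determined by those rounds, and put $z=\theta^{(k)}+gv$ and $Y=\nrm{\theta^{(R)}-z}$. Each task receives at most $T_k$ further steps, so summing \eqref{eq:r3} gives
\[
\E_k\Big[Y^2+\frac32\Lambda_k\Big]\le g^2+2\omega\alpha T_kF(z).
\]
By \eqref{eq:r1}, $\gamma U_k\le\ip{v}{\theta^{(R)}-\theta^{(k)}}\le g+Y$. Since $\frac1{36}+\frac23=\frac{25}{36}$, the Cauchy--Schwarz inequality gives
\[
\Psi_k\le\frac g6+\frac56\sqrt{Y^2+\frac32\Lambda_k}.
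\]
By Jensen's inequality,
\begin{equation}\label{eq:future}
\E_k\Psi_k\le g+\frac56\sqrt{2\omega\alpha T_kF(z)}.
\end{equation}
Take $k=0$ and $g=\rho/\gamma$. By \eqref{eq:z0}, $T_0F(z)\le1$. The hypothesis on $T$ gives $\rho\ge2$, so $\E\Psi_0\le2\rho/\gamma$.

\emph{Step 2: contraction.} For $k\ge1$ take $g=bV_k/\gamma$. By \eqref{eq:r2} and Proposition~\ref{prop:step}(e), $z$ dominates $\theta_t$ for every $t\in I_k$. Hence $\omega\alpha\tau_kF(z)\le L_k$. With $T_k\le n\tau_k$, inequality \eqref{eq:future} becomes
\[
\E_k\Psi_k\le\frac{bV_k}{\gamma}+\frac56\sqrt{2nL_k}.
\]
Put $\Delta_k=\sqrt{\Lambda_{k-1}}-\sqrt{\Lambda_k}$. Then $\Psi_{k-1}-\Psi_k=\gamma V_k/6+\Delta_k$ and $L_k\le2\Delta_k\Psi_{k-1}$. On every sample path,
\[
\frac{bV_k}{\gamma}=\frac{2n}{3}\cdot\frac{\gamma V_k}{6},\qquad
\frac56\sqrt{2nL_k}\le\frac53\sqrt{n\Delta_k\Psi_{k-1}}\le\frac12\Psi_{k-1}+\frac{25n}{18}\Delta_k .
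\]
Taking expectations, we obtain
\[
\E\Psi_k\le\frac12\E\Psi_{k-1}+\frac{25n}{18}\big(\E\Psi_{k-1}-\E\Psi_k\big).
\]
Since $n\ge9$, this rearranges to
\[
\E\Psi_k\le\Big(1-\frac1{2+25n/9}\Big)\E\Psi_{k-1}\le\Big(1-\frac1{3n}\Big)\E\Psi_{k-1}.
\]

\emph{Step 3: the last round.} By the choice of $R$, we have $\E\Psi_{R-1}\le2\rho/(\gamma X)=\gamma\delta/(6b)$. So $\Psi_{R-1}\le\gamma/(6b)$ with probability at least $1-\delta$. On this event $bV_R\le1$ and $L_R\le\gamma^2/(36b^2)=1/(4bn)$. By \eqref{eq:r2} and Proposition~\ref{prop:step}(d), $\omega\alpha\tau_RF(\theta^{(R)})\le eL_R$. With \eqref{eq:last},
\[
F(\theta^{(R)})\le\frac{e}{4n\alpha\tau_R}\le\frac{2MX^3}{\alpha T}.
\]
Dividing by $M$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In this subsection $k$ indexes stages. Put $T_k=\lfloor T/B^k\rfloor$. Stage $k$ consists of the steps
\[
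I_k=\{t:T-T_{k-1}\le t<T-T_k\},
\]
and $\hat\theta=\theta_{T-T_K}$. Since $T\ge B^K$ and $B\ge3$, for $1\le k\le K$ we have
\begin{equation}\label{eq:harm}
|I_k|\ge\frac{T}{B^K},\qquad\sum_{s\in I_k}\frac1{T-s}\ge\log\frac{T_{k-1}+1}{T_k+1}\ge\log\frac B2 .
\end{equation}
Let $V_k=\alpha\sum_{t\in I_k}w(\theta_t;\xi_t)$.

\emph{Marked iterates.} For each step $s$, freeze $\theta_s$ and add up its errors on all remaining examples of the same task:
\[
S_s=\alpha\sum_{s\le t<T-T_K,\ i_t=i_s}w(\theta_s;\xi_t).
\]
Let $t_k$ minimize $S_s$ over $s\in I_k$, and put
\[
\sigma_k=S_{t_k},\qquad x_k=\theta_{t_k},\qquad H_k=\ip{v}{\hat\theta-x_k}.
\]
Also put $H_0=\ip{v}{\hat\theta-\theta_0}$. The times $t_k$ depend on the whole run, and we use them only in statements that hold on every sample path. By Propositions~\ref{prop:step}(a) and~\ref{prop:budget},
\begin{equation}\label{eq:heights}
\frac{3\rho}{\gamma}\ge H_0\ge H_1\ge\dots\ge H_K\ge0,\qquad\gamma\sum_{j\ge k}V_j\le H_{k-1}.
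\end{equation}

The examples in $S_s$ are independent of $\theta_s$ and have the same law as $\xi_s$. Hence $\E S_s\le(T-s)\,\alpha\,\E w(\theta_s;\xi_s)$. Now average the inequality $\sigma_k\le S_s$ over $s\in I_k$ with weights $1/(T-s)$. With \eqref{eq:harm} and \eqref{eq:heights}, this gives
\begin{equation}\label{eq:sigma}
\E\sigma_k\le\frac{\E V_k}{\log(B/2)}\le\frac{\E H_{k-1}}{\gamma\log(B/2)}.
\end{equation}

Let $j\ge2$, and suppose that $z$ dominates both $x_{j-1}$ and $x_j$. Every step from time $t_j$ onward is on the task of stage $j-1$ or the task of stage $j$. So Proposition~\ref{prop:step}(e) gives $\alpha\sum_{t\ge t_j}w(z;\xi_t)\le\sigma_{j-1}+\sigma_j$. By Proposition~\ref{prop:step}(c),
\begin{equation}\label{eq:fejer}
\nrm{\hat\theta-z}\le\nrm{x_l-z}+\sigma_{j-1}+\sigma_j\qquad\text{for all }l\ge j .
\end{equation}

The next lemma is the geometric core of the proof.

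\begin{lemma}\label{lem:geo}
For every $q_1\in(\kappa,1)$ there are an integer $m\ge1$ and $\eta>0$, depending only on $\gamma$ and $q_1$, such that on every sample path and for $1\le k\le K-m$,
\[
H_{k+m}\le q_1^mH_k+\frac1\eta\sum_{j=k}^{k+m}\sigma_j .
\]
\end{lemma}

\begin{proof}
Let $q_0=(\kappa+q_1)/2$, and define
\[
c=1-\frac{\kappa(1-q_0)}{(1-\kappa)q_0}\in(0,1),\qquad\Gamma=\frac1{\gamma q_0},\qquad
\eta=\min\Big\{\frac16,\frac{c}{2\Gamma}\Big\},\qquad N_0=1+\frac{6\Gamma^2}{c\gamma^2}.
\]
Choose $m$ so large that $q_0^{m-N_0}\le q_1^m$.

If $\sum_{j=k}^{k+m}\sigma_j\ge\eta H_{k+m}$, there is nothing to prove, so assume the opposite. From now on $j$ and $l$ range over $\{k+1,\dots,k+m\}$. For all such $j$ and $l$,
\begin{equation}\label{eq:small}
H_l>0,\qquad\sigma_{j-1}+\sigma_j\le\eta H_l .
\end{equation}
Translate so that $\hat\theta=0$, and write each vector as (component orthogonal to $v$, coordinate along $v$). Then $x_j=(y_j,-H_j)$.

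\emph{Step 1: a point dominating two consecutive marks.} Let $\nu=\gamma/\sqrt{1-\gamma^2}<1$. Then $\mathcal C=\{(y,h):\nrm y\le h/\nu\}$. Any vector $(y',h')$ with $\nrm{y'}\le\nu h'$ has nonnegative inner product with every element of $\mathcal C$.

Let $h_j=H_{j-1}-H_j$. Since $x_j-x_{j-1}\in\mathcal C$, we have $\nrm{y_j-y_{j-1}}\le h_j/\nu$. Define
\[
g_j=\frac{\kappa}{1-\kappa}h_j,\qquad\zeta=\frac{\kappa}{1+\kappa},\qquad
\bar y_j=\zeta y_{j-1}+(1-\zeta)y_j,\qquad z_j=(\bar y_j,\,g_j-H_j).
\]
From $\nu^2=(1-\kappa)/(1+\kappa)$ we get $\zeta h_j=\nu^2g_j$ and $(1-\zeta)h_j=\nu^2(g_j+h_j)$. Therefore
\[
\nrm{\bar y_j-y_j}\le\nu g_j,\qquad\nrm{\bar y_j-y_{j-1}}\le\nu(g_j+h_j).
\]
So $z_j$ dominates both $x_j$ and $x_{j-1}$, and $\nrm{z_j-x_j}\le\sqrt2\,g_j$.

\emph{Step 2: a crude contraction.} By \eqref{eq:fejer} with $l=j$ and by \eqref{eq:small},
\[
H_j-g_j\le\nrm{z_j}\le\sqrt2\,g_j+\eta H_j .
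\]
Since $\eta\le1/6$ and $g_j\le h_j/(2\gamma^2)$, this gives $H_j\le3g_j\le2h_j/\gamma^2$. The $h_j$ telescope, so
\begin{equation}\label{eq:crude}
\sum_{l>j}H_l\le\frac{2H_j}{\gamma^2}.
\end{equation}

\emph{Step 3: few stages are slow.} Call $j$ \emph{slow} if $H_j\ge q_0H_{j-1}$. For slow $j$ we have $h_j\le(1-q_0)H_j/q_0$, and hence
\begin{equation}\label{eq:below}
H_j-g_j\ge cH_j .
\end{equation}
Since $-x_{j-1}$ and $-x_j$ lie in $\mathcal C$, both have norm at most $H_{j-1}/\gamma\le\Gamma H_j$. The same bound holds for
\[
\bar x_j=\zeta x_{j-1}+(1-\zeta)x_j=(\bar y_j,-\bar H_j),\qquad\text{where }\bar H_j\ge H_j .
\]
Because $0\le H_j-g_j\le\bar H_j$, we also get $\nrm{\bar y_j}\le\nrm{z_j}\le\Gamma H_j$.

Let $j<l$ both be slow, and let $x\in\{x_{l-1},x_l\}$. By \eqref{eq:fejer} and \eqref{eq:small}, $\nrm{x-z_j}\ge\nrm{z_j}-\eta H_l$. This implies
\[
\nrm{x-z_j}^2\ge\nrm{z_j}^2-2\eta H_l\nrm{z_j},
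\]
by squaring if $\nrm{z_j}\ge\eta H_l$, and because the right side is nonpositive otherwise. Expanding the left side gives
\[
2\ip{x}{z_j}\le\nrm x^2+2\eta H_l\nrm{z_j}\le\Gamma^2H_l^2+cH_lH_j .
\]
The same upper bound holds for $2\ip{\bar x_l}{z_j}$, since $\bar x_l$ is a convex combination of $x_{l-1}$ and $x_l$. On the other hand, by \eqref{eq:below},
\[
\ip{\bar x_l}{z_j}=\ip{\bar y_l}{\bar y_j}+\bar H_l(H_j-g_j)\ge\ip{\bar y_l}{\bar y_j}+cH_lH_j .
\]
So the vectors $u_j=\bar y_j/H_j$ of the slow indices satisfy $\nrm{u_j}\le\Gamma$ and
\[
2\ip{u_j}{u_l}\le-c+\Gamma^2\frac{H_l}{H_j}\qquad(j<l).
\]
Suppose there are $N\ge1$ slow indices. Summing over them and using \eqref{eq:crude},
\[
0\le\Big\lVert\sum_{j\text{ slow}}u_j\Big\rVert^2\le N\Gamma^2-\frac{cN(N-1)}{2}+\frac{2N\Gamma^2}{\gamma^2}.
\]
Hence $N\le N_0$.

Every index that is not slow has $H_j<q_0H_{j-1}$, and every slow index has $H_j\le H_{j-1}$. Therefore $H_{k+m}\le q_0^{m-N_0}H_k\le q_1^mH_k$.
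\end{proof}

\emph{Completion of the proof.} Apply Lemma~\ref{lem:geo} with $q_1=(\kappa+q)/2$. Its constants $m$ and $\eta$ do not depend on $B$, so we may choose an integer $B\ge3$ with
\[
\frac{m+1}{\eta\gamma\log(B/2)}\le q\,(q^m-q_1^m).
\]
Taking expectations in the lemma, and using \eqref{eq:sigma} and the monotonicity of $H_k$, gives
\[
\E H_{k+m}\le q_1^m\,\E H_k+q\,(q^m-q_1^m)\,\E H_{k-1}\qquad(1\le k\le K-m).
\]
It follows by induction that $\E H_k\le(3\rho/\gamma)\,q^{k-m}$ for $0\le k\le K$. The base cases $k\le m$ follow from \eqref{eq:heights}.

Let $C=6q^{-m-2}/\gamma^2$. By \eqref{eq:heights}, $V_{K-1}+V_K\le H_{K-2}/\gamma$. By Markov's inequality and Proposition~\ref{prop:budget}, with probability at least $1-\delta$ we have both
\[
V_{K-1}+V_K\le r:=\frac{C\rho\,q^K}{\delta},\qquad
\alpha\sum_tf_{i_t}(\theta_t)\le\frac{4\rho^2}{\gamma^2\delta}.
\]
On this event, every iterate of the last two stages is within distance $r$ of $\hat\theta$. These two stages cover both tasks, and each has at least $T/B^K$ steps by \eqref{eq:harm}. Proposition~\ref{prop:step}(d) then gives
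\[
\frac{\alpha T}{B^K}F(\hat\theta)\le e^r\alpha\sum_{t\in I_{K-1}\cup I_K}f_{i_t}(\theta_t)\le\frac{4\rho^2e^r}{\gamma^2\delta},
\]
which is the claimed bound. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For (a), define $q\in(\kappa,1)$ by $(1+\epsilon)\log(1/q)=(1+\epsilon/2)\log(1/\kappa)$. Apply Theorem~\ref{thm:sharp} with $K=\lceil(1+\epsilon)K^\star\rceil$ and $\delta=(\log T)^{-\epsilon/2}$. Then
\[
q^K\le(\log T)^{-1-\epsilon/2},\qquad B^K\le B\,(\log T)^{(1+\epsilon)\log B/\log(1/\kappa)}.
\]
For large $T$ we have $K\ge2$, $B^K\le T$ and $\rho\le2\log T$. The exponential factor in the theorem is then at most $e^{2C}$. The remaining factor is at most a constant times $1/T$ times a power of $\log T$, and that power depends only on $\gamma$ and $\epsilon$. Raising it by one absorbs the constants for large $T$.

For (b), $K\le(1-\epsilon)K^\star$ gives $\kappa^K\log(1+2T)\ge(\log T)^\epsilon$. The claim follows from Theorem~\ref{thm:lower}. \qed

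\end{document}
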